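# A Short Proof of Bernstein's Inequality for β-Mixing Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zou, Tang, Li and Xu (2014) proved a Bernstein inequality with explicit constants for geometrically β-mixing sequences. We give a short, self-contained proof with the same hypotheses and constants. It consists of taking expectations in one pathwise inequality, the arithmetic–geometric mean inequality written as a telescoping sum. It needs no weighted decomposition of the sample, no independent copy of the process and no free Laplace parameter. The same argument covers uniformly ergodic Markov chains and α-mixing sequences.

**Keywords:** Bernstein inequality, β-mixing, Markov chains, telescoping sum, uniform deviation.

**AMS Subject Classification:** 60E15, 60G10.

## §1. Introduction

Bernstein's inequality bounds the deviation of an average of bounded independent random variables in terms of their variance. It is a basic tool of learning theory, and since observations collected over time are seldom independent, it has been extended in many directions. For example, Hoeffding (1963) treated sequences with a finite range of dependence by splitting the indices into residue classes and using convexity. Yu (1994) compared blocks of a β-mixing sequence with independent blocks, at the price of an additive remainder. Modha and Masry (1996) obtained a Bernstein inequality for α-mixing sequences in which an effective number of observations replaces the sample size. Merlevède et al. (2009) came within logarithmic factors of the independent case under geometric α-mixing, with a Cantor-type construction, a different variance term and unspecified constants. Hang and Steinwart (2017) obtained a bound with logarithmic loss for $\mathcal C$-mixing processes.

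This paper concerns the main theorem of Zou et al. (2014), stated below as Theorem 3.1. Its proof follows the plan of Modha and Masry (1996) and Vidyasagar (2003). The sample mean is written as a weighted combination of means over classes of two sizes. The Laplace transform of each class is compared with that of an independent sample through a decoupling lemma. The resulting estimates, and the ranges on which they hold, are then made uniform over the classes, and finally the Laplace parameter is chosen.

Most of this work disappears if each observation is first turned into a factor $Y_i>0$ with $\mathsf EY_i\le1$. The theorem then follows by taking expectations in

$$(Y_1Y_2\cdots Y_m)^{1/k}\le 1+\frac1k\sum_{i=1}^m (Y_i-1)\,Y_{i-k}Y_{i-2k}\cdots, \tag{1.1}$$

where the products on the right run over positive indices. The expectation of each summand is at most a single covariance at lag $k$.

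The ingredients have precedents. The convexity behind (1.1) is Hoeffding's idea, and Valenzuela-Domínguez et al. (2017) use it for mixing fields in arithmetic–geometric mean form. Removing the factors of a product one at a time by a covariance bound is classical (see Ibragimov, 1962, and, for a recent use along residue classes, Panraksa, 2026). Equally weighted averages of lagged products appear in Henzi and Ziegel (2022), for factors whose *conditional* means are at most one. Our contribution is the short proof obtained by combining these ideas in (1.1).

Section 2 fixes the definitions. Section 3 contains the complete proof, a comparison with the earlier one, and the Markov chain case. Section 4 recalls the consequence for empirical risk minimization.

## §2. Preliminaries

We recall two notions of dependence and extract from each the one property that we need.

### 2.1 β-Mixing Sequence

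Let $\{z_i\}_{i\in\mathbb Z}$ be a stationary sequence with law $\mathsf P$, and let $\mathcal F_{-\infty}^j=\sigma(z_i:i\le j)$. Write $P_{-\infty}^0$ and $P_1^\infty$ for the laws of $(z_i)_{i\le0}$ and $(z_i)_{i\ge1}$.

**Definition 2.1** The β-mixing coefficient at lag $k\ge1$ is
$$\beta(k)=\sup_C\big|\mathsf P(C)-(P_{-\infty}^0\times P_1^\infty)(C)\big|,$$
where $C$ ranges over $\sigma(z_i: i\le0\text{ or }i\ge k)$.

**Assumption 2.1** There are $\gamma\ge0$ and $0<\rho<1$ such that $\beta(k)\le\gamma\rho^k$ for all $k\ge1$.

Taking $C$ to be an intersection and using stationarity, we get

$$|\mathsf P(A\cap A')-\mathsf P(A)\mathsf P(A')|\le\beta(k),\qquad A\in\mathcal F_{-\infty}^{i-k},\quad A'\in\sigma(z_i). \tag{2.1}$$

### 2.2 Uniformly Ergodic Markov Chains

**Definition 2.2** A Markov chain $\{z_i\}_{i\ge1}$ with $k$-step kernel $P^k$ and invariant law $\pi$ is uniformly ergodic if there are $\gamma_1\ge0$ and $0<\rho_1<1$ such that $|P^k(D|z)-\pi(D)|\le\gamma_1\rho_1^k$ for all states $z$, measurable sets $D$ and $k\ge1$.

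Suppose that the chain starts from $\pi$. For $i>k$ and $A\in\sigma(z_1,\dots,z_{i-k})$, the Markov property gives

$$\big|\mathsf P(A\cap\{z_i\in D\})-\mathsf P(A)\mathsf P\{z_i\in D\}\big|=\big|\mathsf E\big[\mathbf 1_A\big(P^k(D|z_{i-k})-\pi(D)\big)\big]\big|\le\gamma_1\rho_1^k. \tag{2.2}$$

## §3. Two Bernstein Inequalities

We use two classical facts and prove both. The first comes from Hoeffding's covariance identity (see Rio, 2017, Chapter 1). The second is Bernstein's estimate for a single variable (see Craig, 1933).

**Lemma 3.1** Let $0\le U\le a$ be $\mathcal F_{-\infty}^{i-k}$-measurable, and let $0\le V\le b$ be $\sigma(z_i)$-measurable with $\mathsf EV\le1$. Then $\mathsf E[U(V-1)]\le ab\,\beta(k)$.

**Proof** Write $U=\int_0^a\mathbf 1_{\{U>u\}}\,\mathrm du$, and similarly for $V$. By Fubini's theorem and (2.1),
$$\mathsf E[U(V-1)]\le\operatorname{Cov}(U,V)=\int_0^a\!\!\int_0^b\operatorname{Cov}\big(\mathbf 1_{\{U>u\}},\mathbf 1_{\{V>v\}}\big)\,\mathrm dv\,\mathrm du\le ab\,\beta(k).\qquad\square$$

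**Lemma 3.2** Let $\mathsf EX=0$, $\mathsf EX^2=\sigma^2>0$ and $|X|\le B$. For $\varepsilon>0$ put $t=\varepsilon/(\sigma^2+\varepsilon B/3)$. Then $Y=\mathrm e^{t(X-\varepsilon/2)}$ satisfies $Y\le\mathrm e^3$ and $\mathsf EY\le1$.

**Proof** We have $1-tB/3=t\sigma^2/\varepsilon>0$, so $Y\le \mathrm e^{tB}\le\mathrm e^3$. Since $j!\ge2\cdot3^{j-2}$ for $j\ge2$,
$$\mathsf E\mathrm e^{tX}\le1+\frac{t^2\sigma^2}{2}\sum_{j\ge2}\Big(\frac{tB}3\Big)^{j-2}=1+\frac{t\varepsilon}2\le\mathrm e^{t\varepsilon/2}.\qquad\square$$

**Theorem 3.1** (Zou et al., 2014) Let $\{z_i\}$ be stationary and satisfy Assumption 2.1. Suppose that $\xi(z_1)$ has mean $\mu$ and variance $\sigma^2$, and that $|\xi(z_1)-\mu|\le B$ almost surely. For $m\ge1$ put $m^{(\beta)}=\lfloor m\lceil\{8m/\ln(1/\rho)\}^{1/2}\rceil^{-1}\rfloor$. Then for every $\varepsilon>0$,

$$\mathsf P\Big\{\Big|\frac1m\sum_{i=1}^m\xi(z_i)-\mu\Big|\ge\varepsilon\Big\}\le2(1+\gamma\mathrm e^{-2})\exp\Big\{\frac{-\varepsilon^2m^{(\beta)}}{2(\sigma^2+\varepsilon B/3)}\Big\}. \tag{3.1}$$

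**Proof** Put $k=\lceil\{8m/\ln(1/\rho)\}^{1/2}\rceil$ and $n=m/k$, so that $m^{(\beta)}=\lfloor n\rfloor$ and $\beta(k)\le\gamma\mathrm e^{-8n}$. We may assume $n\ge1$ and $\sigma>0$, since otherwise (3.1) is trivial. Let $Y_i=\mathrm e^{t(\xi(z_i)-\mu-\varepsilon/2)}$, with $t$ as in Lemma 3.2.

*Step 1.* Set $W_i=1$ for $i\le0$ and $W_i=W_{i-k}Y_i$ for $i\ge1$. By telescoping, the $k$ numbers $W_{m-k+1},\dots,W_m$ have product $\prod_{i=1}^m(W_i/W_{i-k})$ and sum $k+\sum_{i=1}^m(W_i-W_{i-k})$. The arithmetic–geometric mean inequality for these numbers therefore reads

$$(Y_1\cdots Y_m)^{1/k}\le1+\frac1k\sum_{i=1}^mW_{i-k}(Y_i-1).$$

*Step 2.* For $i\le m$, the variable $W_{i-k}$ is $\mathcal F_{-\infty}^{i-k}$-measurable and is a product of at most $n$ of the factors $Y_j\le\mathrm e^3$. By the two lemmas, each summand has expectation at most $\mathrm e^{3n}\mathrm e^3\beta(k)\le\gamma\mathrm e^{3-5n}$. Since $n\le\mathrm e^{5(n-1)}$ for $n\ge 1$,

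$$\mathsf E\big[(Y_1\cdots Y_m)^{1/k}\big]\le1+\gamma n\mathrm e^{3-5n}\le1+\gamma\mathrm e^{-2}.$$

*Step 3.* On the event $\frac1m\sum_{i=1}^m\xi(z_i)-\mu\ge\varepsilon$ we have $(Y_1\cdots Y_m)^{1/k}\ge\mathrm e^{nt\varepsilon/2}$. By Markov's inequality, this event has probability at most $(1+\gamma\mathrm e^{-2})\mathrm e^{-nt\varepsilon/2}$. Adding the same bound for $-\xi$ and using $n\ge m^{(\beta)}$ gives (3.1). □

**Remark 1** The last $k$ values of $W$ are the products over the residue classes modulo $k$, so Hoeffding's idea is still present. Three parts of the proof in Zou et al. (2014) are no longer needed.

(i) *The weighted decomposition.* A bound of one on the mean of each factor does not grow when multiplied, so it is irrelevant that the classes have different sizes. The remainder of $m$ modulo $k$, the weights and the class-dependent exponents never enter.

(ii) *The decoupling lemma.* The earlier proof quotes from Vidyasagar (2003) a comparison between the joint law of a whole class and a product measure. Here dependence enters only through (2.1), which concerns two events and is immediate from the definition.

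(iii) *The uniform Laplace estimate.* There is no family of bounds with class-dependent ranges to reconcile, and no error term to absorb into an exponential. The constant $\mathrm e^{-2}$ is simply the value of $n\mathrm e^{3-5n}$ at $n=1$.

**Remark 2** The proof gives somewhat more than (3.1). Inequality (2.1) also holds with the smaller strong mixing coefficient $\alpha(k)$, by its definition. Hence, whenever an integer $1\le k\le m$ satisfies $\alpha(k)\le\gamma\mathrm e^{-8n}$ with $n=m/k$, each tail is at most
$$(1+\gamma n\mathrm e^{3-5n})\exp\Big\{\frac{-n\varepsilon^2}{2(\sigma^2+\varepsilon B/3)}\Big\}.$$
If $\alpha(j)\le\gamma\exp(-cj^\theta)$ with $c,\theta>0$, we may take $k=\lceil(8m/c)^{1/(1+\theta)}\rceil$, provided that this is at most $m$. We recover the inequality of Modha and Masry (1996, Theorem 4.3), with $1+\gamma\mathrm e^{-2}$ in place of their $1+4\gamma\mathrm e^{-2}$.

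The second inequality of Zou et al. (2014) follows without passing through β-mixing. We take the chain to be stationary, as their reduction to Theorem 3.1 also requires.

**Theorem 3.2** Let $\{z_i\}_{i\ge1}$ be a uniformly ergodic Markov chain started from $\pi$, and let $\xi$ be as in Theorem 3.1. Then (3.1) holds with $\gamma_1$ in place of $\gamma$, and with $\rho_1$ in place of $\rho$ in the definition of $m^{(\beta)}$.

**Proof** Repeat the proof of Theorem 3.1, using (2.2) instead of (2.1) for the summands with $i>k$. For $i\le k$ the summand is $Y_i-1$, whose mean is at most zero. □

## §4. Applications to Learning Theory

Since the constants are unchanged, the covering argument of Zou et al. (2014) applies as before. We recall it briefly.

Let $\mathcal H$ be a class of functions that can be covered, for each $r>0$, by $\mathcal N(\mathcal H,r)<\infty$ uniform balls of radius $r$ with centers in $\mathcal H$. Suppose that for all $f,g\in\mathcal H$ the loss satisfies
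$$0\le\ell(f,z)\le M,\qquad \operatorname{Var}\ell(f,z_1)\le\sigma^2,\qquad|\ell(f,z)-\ell(g,z)|\le L\|f-g\|_\infty .$$
Write $\mathcal E(f)=\mathsf E\,\ell(f,z_1)$ and $\mathcal E_m(f)=\frac1m\sum_{i=1}^m\ell(f,z_i)$.

**Theorem 4.1** (Zou et al., 2014) If $\{z_i\}$ is stationary and satisfies Assumption 2.1, then for every $\varepsilon>0$,
$$\mathsf P\Big\{\sup_{f\in\mathcal H}|\mathcal E(f)-\mathcal E_m(f)|\ge\varepsilon\Big\}\le2(1+\gamma\mathrm e^{-2})\,\mathcal N\Big(\mathcal H,\frac{\varepsilon}{4L}\Big)\exp\Big\{\frac{-\varepsilon^2m^{(\beta)}}{8(\sigma^2+\varepsilon M/6)}\Big\}.$$

**Proof** On a ball of radius $\varepsilon/(4L)$, the quantity $\mathcal E-\mathcal E_m$ differs from its value at the center by at most $\varepsilon/2$. The event in question therefore forces a deviation of at least $\varepsilon/2$ at some center of the cover. Apply Theorem 3.1 with $B=M$ at each center and add the bounds. □

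**Remark 3** The excess risk of an empirical risk minimizer over $\mathcal H$ is at most twice the supremum above. The same expression thus bounds the probability that the excess risk is at least $2\varepsilon$.
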